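# A CONVERSE TO ARROW'S SUFFICIENT CONDITIONS FOR SEMIMARTINGALE RESOURCE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arrow's sufficient conditions are extended to arbitrary driving semimartingales and given an exact converse for *resource systems*: the state is nonnegative, it can be stored, and an arbitrarily small stock permits subsistence. In such a system, started from a strictly positive state, a control with finite reward satisfies the conditions with a nonnegative supermartingale adjoint if and only if copies of the system cannot beat it on average by exchanging stock. The data need only be measurable, and the horizon may be infinite. Under an additional concavity hypothesis of Arrow's type, which allows nonconvex control regions, the conditions are necessary and sufficient for optimality.

**Key words:** Optimal control, semimartingales, Arrow's condition, nonconvex problems, transversality.

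**MSC (2020):** 93E20, 49K45, 49N15, 60G48, 91B62.

## 0 Introduction

This paper determines, for a class of semimartingale control problems, exactly which controls can be verified by Arrow's conditions. The starting point is Framstad's theorem [11], a stochastic version of the result of Seierstad and Sydsæter [21]. That theorem gives sufficiency only. It excludes fixed jump times of the driving random measure, and it presupposes an adjoint process with square integrable coefficients.

Theorem 1 below extends sufficiency to arbitrary driving semimartingales, under a one-sided bound on the competing state. The main results are converses for resource systems, defined by (R1)–(R3), with a strictly positive initial state.

* Theorem 2 assumes no concavity. The best upper bound obtainable from Arrow's argument with a nonnegative supermartingale adjoint equals the value of a *pool* of copies of the system. The bound is attained when finite. A control with finite reward satisfies the conditions exactly when it achieves the pooled value.
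* Theorem 3 shows that pooling gains nothing under a concavity hypothesis (C). Away from fixed jump times, concavity is needed only after maximizing over the control with the noise coefficients held fixed. Arrow's conditions are then necessary and sufficient for optimality.

Maximum principles related to [11] include Framstad, Øksendal and Sulem [12], Donnelly [10], Sjursen [22], and Liu and Wang [17]. They work with differentiable data and moment conditions. Converses for convex problems go back to Bismut [7]; see Pennanen and Perkkiö [20] for singular control. For a scalar wealth process, supermartingale multipliers are due to Kramkov and Schachermayer [15], and convex constraints are treated in [16, 18]. The nearest multidimensional results known to me are the supporting price theorems for convex growth models in discrete time [2, 3]. Nonconvex problems have dual descriptions with more general penalties [4, 5], whereas the multiplier here is a single vector process. To my knowledge, Theorems 2 and 3 are new.

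Several ideas are borrowed. Extracting prices from a finitely additive multiplier by the Yosida–Hewitt decomposition is classical in discrete time; see [2]. Pools are modelled on the replica economies of Debreu and Scarf [9], and zero-sum exchanges between agents also appear in [6]. Theorem 3 uses chattering controls [23]. The main new step is the passage from a multiplier for transfers at finitely many dates to a pointwise Hamiltonian inequality, with no convexity or continuity available.

Section 1 contains the theorems and their proofs. Section 2 gives consequences and two counterexamples which delimit the hypotheses. Section 3 treats portfolio selection with production.

## 1 The main result

### 1.1 The problem and the Hamiltonian

Fix a filtered probability space with the usual conditions, and a horizon $T\in(0,\infty]$. If $T=\infty$, then $[0,T]$ means $[0,\infty)$, and all terms and conditions involving the terminal reward are deleted. Inequalities between vectors are componentwise, and $\mathbf 1=(1,\dots,1)$. We follow [13] for stochastic calculus.

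The drivers are a predictable increasing process $A$ with $A_0=0$, a continuous local martingale $Z$ with $d[Z,Z^\top]=\beta\,dA$, and an integer-valued random measure $M$ on a Polish space $\Xi$, with compensator $\lambda_t(dz)\,dA_t$. The process $A$ may jump, and $\lambda_t(\Xi)\Delta A_t\le1$. For a truncation function $\chi:\Xi\to\{0,1\}$, put $\bar M=M-\chi\lambda\,dA$. "A.e." and "null" refer to the $\sigma$-finite measure $dA\,d\mathbf P$ on the predictable $\sigma$-field $\mathcal P$.

For a triple $\gamma=(b,\sigma,\eta(\cdot))$, write

$$\|\gamma\|=|b|+\operatorname{tr}(\sigma\beta\sigma^\top)+\int\big[\chi\,(|\eta|^2\wedge|\eta|)+(1-\chi)(|\eta|\wedge1)\big]d\lambda. \tag{1}$$

Triples with $\|\gamma-\gamma'\|=0$ are identified. If $\gamma$ is predictable and $\|\gamma\|$ is bounded, set

$$I(\gamma)=\int b\,dA+\int\sigma\,dZ+\iint\eta\,d\bar M.$$

If $\|\gamma\|$ is only finite, $I(\gamma)$ denotes the semimartingale $G$ with $G_0=0$, when it exists, such that $\int1_D\,dG=I(1_D\gamma)$ for every predictable $D$ on which $\|\gamma\|$ is bounded. This integral is linear, and

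$$\Delta G_t=j_t+\int\eta\,M(\{t\},dz),\qquad j=\Delta A\Big(b-\int\chi\eta\,d\lambda\Big),$$

with $j=0$ where $\Delta A=0$.

The control region $U(t,\omega,x)$, $x\in\mathbf R^d$, is a possibly empty subset of a Polish space. Put $\Gamma_t=\{(x,v):v\in U(t,x)\}$. The set $\Gamma$, the coefficients $\gamma(t,\omega,x,v)$ and the real-valued reward $f(t,\omega,x,v)$ are $\mathcal P\otimes$Borel measurable, and $\|\gamma\|<\infty$ on $\Gamma$. The terminal reward $g(\omega,x)\in[-\infty,\infty)$ is $\mathcal F_T\otimes$Borel measurable.

A pair $(u,X)$ is *admissible* if $u$ is predictable, $(X_-,u)\in\Gamma$ a.e.,

$$X=x_0+I(\gamma(X_-,u)), \tag{2}$$

and $\mathbb E[\int f^-(X_-,u)\,dA+g^-(X_T)]<\infty$. Its reward is

$$J(u)=\mathbb E\Big[\int_0^Tf(X_-,u)\,dA+g(X_T)\Big]. \tag{3}$$

Uniqueness in (2) is not required, and $J$ refers to the pair. The supremum of $J$ is $V(x_0)$. By the canonical representation [13, II.2.34], (2) covers $dX=\phi(X_-,u)\,dY$ for every semimartingale $Y$.

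An *adjoint* is an $\mathbf R^d$-valued special semimartingale

$$p=p_0+N-B,\qquad dB=a\,dA+dB^s.$$

Here $N$ is a local martingale, $B$ is predictable of finite variation, and $B^s$ is carried by a predictable null set. Let $\mathbb E_M$ be conditional expectation given $\mathcal P\otimes\mathcal B(\Xi)$ under $M(dt,dz)\,d\mathbf P$. Define $\bar p,q,r,\varpi$ by

$$\bar p=p_--\Delta B,\quad d[N,Z^\top]=q\beta\,dA,\quad r=\mathbb E_M[\Delta N],\quad \varpi_i=\mathbb E_M|p_i|;$$

see [13, III.4]. No martingale representation is assumed. The *Hamiltonian* is $H(t,x,v)=f+\ell$, where

$$\ell=\bar p\cdot b+\operatorname{tr}(q\beta\sigma^\top)+\int\big(r+(1-\chi)\bar p\big)\cdot\eta\,d\lambda \tag{4}$$

provided that

$$\int_{|\eta|>1}\sum_i\varpi_i|\eta_i|\,d\lambda<\infty. \tag{5}$$

Otherwise $\ell=+\infty$. The process $\sum|\Delta N|^2\wedge|\Delta N|$ is locally integrable, so $\int|r|^2\wedge|r|\,d\lambda<\infty$ a.e. Hence, off one null set, (5) makes the integral in (4) absolutely convergent. Finally, put

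$$h_t=\sup_{(x,v)\in\Gamma_t}\{H(t,x,v)-a_t\cdot x\},\qquad g^\circ=\sup_x\{g(x)-p_T\cdot x\}.$$

We use the projection and selection theorems [8, III.22–23]: a product measurable set with Polish fibre over a complete $\sigma$-finite measure space has a measurable projection, on which it admits a measurable selection. Thus $h$, and the selections made below, can be taken predictable after a change on a null set. Likewise $g^\circ$ is $\mathcal F_T$-measurable.

Arrow's conditions for a pair $(u^*,X^*)$ are used in their supporting hyperplane form:

**(A1)** $H(X^*_-,u^*)-a\cdot X^*_-=h<\infty$ a.e.

**(A2)** $g(X_T^*)-p_T\cdot X_T^*=g^\circ$ a.s.

### 1.2 Sufficiency

Let $A'$ be predictable and increasing, and let $m$ be predictable. A semimartingale $S$ *has drift* $m\,dA'$ if there are predictable sets $D_n$, increasing to the whole space, such that $m$ is bounded on $D_n$ and $\int1_{D_n}(dS-m\,dA')$ is a local martingale. The drift is unique and linear in $S$.

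**LEMMA 1.** *Let $X=X_0+I(\gamma)$, and let $\ell$ be computed from $\gamma$.*

*a) If $\ell<\infty$ a.e., then $p\cdot X$ has drift $\ell\,dA-X_-\cdot dB$.*

*b) Suppose that $\|\gamma\|$ is bounded, $p\ge0$, $X\ge0$, and $p\cdot X$ is special. Then $\ell<\infty$ a.e., and $\int(\ell\,dA-X_-\cdot dB)$ is the predictable finite variation part of $p\cdot X$.*

*Proof.* Put $G=I(\gamma)$, and sum brackets over components. Since $[B,G]=\int\Delta B\cdot dG$ by [13, I.4.49],

$$d(p\cdot X)=X_-\cdot dN-X_-\cdot dB+\bar p\cdot dG+d[N,G].$$

After restriction to a predictable set, we may suppose that $\|\gamma\|$ is bounded. We have $|j|\le\|\gamma\|\Delta A+(\|\gamma\|\Delta A)^{1/2}$. So $j$ is locally bounded and locally square summable, and it is supported by a sequence of predictable times. Hence $\sum j\cdot\Delta N=\int j\cdot dN$ is a local martingale.

Up to a local martingale, the last two terms therefore integrate to

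$$\int\big(\bar p\cdot b+\operatorname{tr}(q\beta\sigma^\top)\big)dA+\iint k\,dM,\qquad k=(\Delta N+(1-\chi)\bar p)\cdot\eta.$$

As $p=\bar p+\Delta N$, we can write $k=k_0+1_{|\eta|>1}\,p\cdot\eta$, where

$$|k_0|\le|\Delta N|^2\wedge|\Delta N|+1_{|\eta|\le1}\big(|\eta|^2+(1-\chi)|\bar p||\eta|\big)+1_{|\eta|>1}\chi|\bar p||\eta|.$$

Thus $\iint|k_0|\,dM$ is locally integrable. On predictable sets where the integral in (5) is bounded, so is $\iint|k|\,dM$. The compensator of $\iint k\,dM$ is then $\iint\mathbb E_M[k]\,d\lambda\,dA$, which proves a).

In b), the finite variation process $\iint1_{|\eta|>1}p\cdot\eta\,dM$ is special, so its variation is locally integrable. At the atoms of $M$ we have $X_-+j+\eta\ge0$, and therefore

$$\sum_ip_i|\eta_i|\le p\cdot\eta+2(\mathbf 1\cdot p)(|X_-|+|j|).$$

The processes $X_-$, $j$ and $\iint1_{|\eta|>1}dM$ are locally bounded, and $\sup_{s\le\cdot}|p_s|$ is locally integrable. So $\iint1_{|\eta|>1}\sum_ip_i|\eta_i|\,dM$ is locally integrable. This gives (5), and allows the compensation without further restriction. $\square$

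**LEMMA 2.** *Let $S\ge0$ have drift $m\,dA'$, with $\mathbb E[S_0+\int m^+dA']<\infty$. Then $\mathbb E\int|m|\,dA'<\infty$, the process $S-\int m\,dA'$ is a local martingale, and*

$$\mathbb ES_T\le\mathbb ES_0+\mathbb E\int m\,dA'.$$

*If $T=\infty$, then $S_T$ exists as a limit. Equality holds if and only if $S$ is of class (D).*

*Proof.* A nonnegative $\sigma$-supermartingale with integrable initial value is a supermartingale [14]. Apply this to

$$S-\int m_n\,dA'+\mathbb E\Big[\int_0^Tm^+dA'\,\Big|\,\mathcal F_\cdot\Big],\qquad m_n=m\vee\big(-n(1+A')^{-2}\big).$$

It gives $\mathbb E\int m_n^-dA'\le\mathbb E[S_0+\int m^+dA']$, so $m$ is integrable. With $m$ in place of $m_n$, the displayed process is a nonnegative $\sigma$-martingale, and hence a local martingale [1]. The remaining claims are standard properties of nonnegative local martingales. $\square$

**THEOREM 1.** *Let $T<\infty$, and let an admissible pair $(u^*,X^*)$ satisfy (A1) and (A2) for an adjoint with $B^s=0$. Then $J(u)\le J(u^*)$ for every admissible pair such that $p\cdot(X-X^*)$ is bounded below by a martingale.*

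*Proof.* We may assume $J(u^*)<\infty$. By Lemma 1 and (A1), the drift of $p\cdot(X-X^*)$ is at most $(f^*-f)\,dA$, whose positive part is integrable. Subtract the martingale and apply Lemma 2. Together with (A2), this gives

$$\mathbb E[g(X_T)-g(X_T^*)]\le\mathbb E[p_T\cdot(X_T-X_T^*)]\le\mathbb E\int(f^*-f)\,dA.\qquad\square$$

To compare with [11], take $A$ continuous, $U$ independent of $x$, and $H$ differentiable in $x$. Once its large jumps are compensated, the adjoint equation there reads $a=\partial_xH(X_-^*,u^*)$. Suppose that $\hat H=\sup_vH$ is finite and concave, and that $u^*$ attains the supremum at $X_-^*$. Every supergradient of $\hat H$ at $X^*_-$ then supports $H(\cdot,u^*)$ as well, and so equals $a$. This is (A1).

The lower bound in Theorem 1 holds whenever the local martingale in the product rule is a true martingale, as in the usual proof. Indeed, in that case

$$p_t\cdot(X_t-X_t^*)\ge-\mathbb E\Big[g^-(X_T)+|g(X_T^*)|+\int(f^-+|f^*|)\,dA\,\Big|\,\mathcal F_t\Big].$$

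### 1.3 The converse

A *resource system* is one with the following three properties.

**(R1) Positivity.** Admissible states are required to be nonnegative, and $g=-\infty$ off $\mathbf R_+^d$. For $(x,v)\in\Gamma_t$ we have $x\ge0$, and $x+j+\eta\ge0$ $\lambda$-a.e. Also $x+j\ge0$, unless $\lambda(\Xi)\Delta A=1$.

**(R2) Storage.** The function $g$ is nondecreasing. If $(x,v)\in\Gamma_t$ and $x'\ge x$, then some $v'\in U(t,x')$ has $\gamma(x',v')=\gamma(x,v)$ and $f(x',v')\ge f(x,v)$.

**(R3) Subsistence.** For each $\epsilon>0$ there is a predictable $(\xi^\epsilon,u^\epsilon)\in\Gamma$ with $\xi^\epsilon\le\epsilon\mathbf 1$, such that $G^\epsilon=I(\gamma(\xi^\epsilon,u^\epsilon))$ exists, has finite variation, and has total downward variation at most $\epsilon$ in each component. Moreover,

$$\varphi^\epsilon=-f^-(\xi^\epsilon,u^\epsilon),\qquad\psi^\epsilon=-g^-(\epsilon\mathbf 1)$$

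satisfy $\mathbb E[\int\varphi^\epsilon dA+\psi^\epsilon]>-\infty$.

Condition (R2) says that surplus stock may be left idle. Condition (R3) allows logarithmic and negative power utilities. Condition (R1) excludes controls that can jump out of the orthant: if $(\xi,u)$ is predictable and lies in $\Gamma$ on a predictable set $D$, then $G=I(1_D\gamma(\xi,u))$ satisfies

$$\xi+\Delta G\ge0\ \text{ on }D,\qquad\Delta G=0\ \text{ off }D. \tag{6}$$

Let $\mathcal E$ be the space of finite sums $e=\sum_i\zeta_i1_{[t_i,T]}$, with deterministic $t_i<\infty$ and bounded $\mathcal F_{t_i}$-measurable $\zeta_i\in\mathbf R^d$. It carries the essential supremum norm. An admissible pair *with endowment* $e$ is defined by replacing $x_0$ with $e$ in (2).

A *pool* consists of finitely many weights $\alpha_k>0$ with sum one, and admissible pairs $(u^k,X^k)$ with endowments $e^k\in\mathcal E$, such that $\sum\alpha_ke^k\equiv x_0$. The members thus face the same noise and exchange stock at finitely many dates. Put

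$$W(x_0)=\sup_{\text{pools}}\sum_k\alpha_kJ(u^k)\ \ge V(x_0).$$

Let $\mathcal S$ be the set of adjoints whose components are nonnegative supermartingales and for which $\mathbb E[\int h^+dA+(g^\circ)^+]<\infty$. For $p\in\mathcal S$, define

$$\Phi(p)=\mathbb E\Big[p_0\cdot x_0+\int_0^Th\,dA+g^\circ\Big].$$

The last of our conditions involves the candidate alone:

**(A3)** $\int X_-^*\cdot dB^s=0$, and $p\cdot X^*$ is the sum of a uniformly integrable martingale and a predictable process of integrable variation. If $T=\infty$, then also $p_t\cdot X_t^*\to0$.

**THEOREM 2.** *Consider a resource system, and let all components of $x_0$ be strictly positive.*

*a) We have $W(x_0)\le\Phi(p)$ for all $p\in\mathcal S$. If $W(x_0)<\infty$, equality holds for some $p\in\mathcal S$.*

*b) An admissible pair with $J(u^*)<\infty$ satisfies (A1)–(A3) for some nonnegative supermartingale $p$ if and only if $J(u^*)=W(x_0)$. In that case $u^*$ is optimal, and every minimizer of $\Phi$ serves as its adjoint.*

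The following lemma lets us construct admissible pairs without solving a differential equation.

**LEMMA 3.** *In a resource system, let $(\xi,u)$ be predictable and lie in $\Gamma$ on a predictable set $D$, with $\mathbb E\int_Df^-(\xi,u)\,dA<\infty$. Let $e\in\mathcal E$. Suppose that $Y=e+I(1_D\gamma(\xi,u))\ge0$, and that $\xi\le Y_-$ on $D$. Then, for every $\epsilon>0$, some admissible pair with endowment $e+2\epsilon\mathbf 1$ has reward at least*

$$\mathbb E\Big[\int_Df(\xi,u)\,dA+\int_{D^c}\varphi^\epsilon dA+g(Y_T+\epsilon\mathbf 1)\Big].$$

*Proof.* Redefine $(\xi,u)$ as $(\xi^\epsilon,u^\epsilon)$ off $D$, and put $X=Y+2\epsilon\mathbf 1+\int1_{D^c}dG^\epsilon$. Then $X\ge Y+\epsilon\mathbf 1$, so $\xi\le X_-$ everywhere. By (R2) and measurable selection, there is a predictable $u'\in U(X_-)$ with $\gamma(X_-,u')=\gamma(\xi,u)$ and $f(X_-,u')\ge f(\xi,u)$ a.e. The pair $(u',X)$ has the required properties. $\square$

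*Proof of Theorem 2.*

**Step 1: the upper bound.** Take $p\in\mathcal S$ and a pool. In this step, a bar denotes the weighted average over the members. Put

$$\vartheta^k=h-H(X_-^k,u^k)+a\cdot X_-^k\ge0.$$

Since $h<\infty$ a.e., Lemma 1 applies to each $X^k-e^k$. By linearity, the nonnegative process $p\cdot\bar X$ has drift

$$(h-\bar f-\bar\vartheta)\,dA-\bar X_-\cdot dB^s.$$

The process $B$ is increasing, and $h^+$ and the $(f^k)^-$ are integrable. Lemma 2 therefore shows that every term here is integrable, and that

$$\Phi(p)-\sum_k\alpha_kJ(u^k)=\mathbb E\int\bar\vartheta\,dA+\mathbb E\int\bar X_-\cdot dB^s+\mathbb E\,\Theta+\kappa. \tag{7}$$

Here $\kappa\ge0$ is the difference between the two sides of the inequality in Lemma 2. For finite $T$,

$$\Theta=g^\circ+p_T\cdot\bar X_T-\sum_k\alpha_kg(X_T^k)\ge0,$$

while $\Theta=\lim p_t\cdot\bar X_t\ge0$ for $T=\infty$. Hence $W(x_0)\le\Phi(p)$.

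In Steps 2–5, assume $W(x_0)<\infty$.

**Step 2: a multiplier for transfers.** Let $\mathcal K\subset\mathcal E\times\mathbf R$ be the convex hull of all $(e,y)$ such that $y<J(u)$ for some admissible pair with endowment $e$. Then $(x_0,W(x_0))\notin\mathcal K$.

By Lemma 3 with $D=\emptyset$, the set $\mathcal K$ contains $\{e\ge2\epsilon\mathbf 1\}\times(-\infty,y_\epsilon)$ for some real $y_\epsilon$. It therefore has an interior point $(x_0,y)$, and there is a nonvertical separating hyperplane. That is, there is a continuous linear functional $\pi$ on $\mathcal E$ such that

$$J(u)\le c+\pi(e),\qquad c=W(x_0)-\pi(x_0), \tag{8}$$

for every admissible pair with endowment $e$. Taking $e=x_0+se'$ with $e'\ge0$ and $s\to\infty$ shows that $\pi\ge0$.

**Step 3: the adjoint.** For finite $t$, the functional $\pi_t(\zeta)=\pi(\zeta1_{[t,T]})$ is positive on $L^\infty(\mathcal F_t;\mathbf R^d)$. By the Yosida–Hewitt theorem [24], it is the sum of a countably additive part, with density $\tilde p_t\ge0$, and a positive part carried by sets of arbitrarily small probability. Thus

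$$\pi_t(\zeta)\ge\mathbb E[\tilde p_t\cdot\zeta]\quad(\zeta\ge0), \tag{9}$$

and there are sets in $\mathcal F_t$, of probability arbitrarily close to one, such that equality holds for all $\zeta$ vanishing off the set. Call these sets *$t$-regular*.

If $s<t$ and $\zeta\in L^\infty_+(\mathcal F_s)$ vanishes off an $s$-regular set, then

$$\mathbb E[\tilde p_s\cdot\zeta]=\pi_s(\zeta)\ge\pi_t(\zeta)\ge\mathbb E[\tilde p_t\cdot\zeta].$$

So $\tilde p$ is a supermartingale. Let $p$ be its right limit along the rationals, with $p_T=\tilde p_T$ if $T<\infty$. This is a nonnegative càdlàg supermartingale with

$$\mathbb E[p_0\cdot x_0]\le\pi(x_0),\qquad\mathbb EB_T\le\mathbb Ep_0.$$

The set $\mathbb T$ of finite dates $t\in(0,T]$ with $p_t=\tilde p_t$ a.s. has countable complement, and contains $T$ if $T<\infty$.

**Step 4: testing the Hamiltonian.** Fix $\epsilon>0$ and the following objects:

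* a bounded stopping time $\rho\le T$ with $A_\rho$ bounded and $\mathbb E\sup_{t\le\rho}|p_t|<\infty$;
* a predictable set $D\subset(0,\rho]$ not charged by $B^s$;
* a predictable $(\xi,u)$ lying in $\Gamma$ on $D$, along which $\xi$, $\|\gamma\|$, $f$ and $\ell^-$ are bounded on $D$;
* if $T<\infty$, a set $Q\in\mathcal F_T$ and a bounded $\mathcal F_T$-measurable $\zeta\ge0$ with $g(\zeta)$ bounded on $Q$.

Put

$$c'=c+2\epsilon\pi(\mathbf 1)-\mathbb E\big[1_Q(g(\zeta)-p_T\cdot\zeta)+1_{Q^c}\psi^\epsilon\big].$$

We claim that

$$\mathbb E\int_D\big(H(\xi,u)-a\cdot\xi\big)dA+\mathbb E\int_{D^c}\varphi^\epsilon dA\le c'. \tag{10}$$

The idea is to buy slightly more than the stock $\xi$, run the system briefly, sell the proceeds, and repeat.

Suppose first that $\xi\le L$ on $D$, where $L=\sum_{i<n}L_i1_{(t_i,t_{i+1}]}$, the dates lie in $\mathbb T$, and $L_i\ge0$ is bounded and $\mathcal F_{t_i}$-measurable. Let $G=I(1_D\gamma(\xi,u))$ and $\delta>0$. Define

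$$\tau_i=\inf\{t>t_i:|G_t-G_{t_i}|>\delta\}\wedge t_{i+1}\wedge(\rho\vee t_i),$$

$$Y_t^i=L_i+\delta\mathbf 1+G_{t\wedge\tau_i}-G_{t_i}\qquad(t\ge t_i).$$

On $(t_i,\tau_i]$ we have $L\le Y_-^i\le L+2\delta\mathbf 1$. By (6), $Y^i\ge0$ at all times, including $\tau_i$.

Choose $t_i$-regular sets $\Omega_i$, a $T$-regular set $\Omega'$, and stopping times $\tau_i'\in[\tau_i,t_{i+1}]$ with finitely many values, all in $\mathbb T$. For $K>0$, the process

$$e=\sum_i1_{\Omega_i}\Big(Y^i_{t_i}1_{[t_i,T]}-(Y^i_{\tau_i}\wedge K\mathbf 1)1_{[\tau_i',T]}\Big)+1_{Q\cap\Omega'}\,\zeta\,1_{\{T\}}$$

belongs to $\mathcal E$. Lemma 3 applies to $e$ and the set $D\cap\bigcup_i\{\omega\in\Omega_i,\ t_i<t\le\tau_i\}$. Its terminal reward is at least $g(\zeta)$ on $Q\cap\Omega'$, and at least $\psi^\epsilon$ elsewhere.

Insert the resulting pair in (8). In $\pi(e)$, the purchases are priced exactly by $p$, because they are made on regular sets. By (9), the sales are worth at least their $p$-value. Let the probabilities of the regular sets tend to one. Then let $\tau_i'\downarrow\tau_i$ and $K\to\infty$, using Fatou's lemma. With $D'=D\cap\bigcup_i(t_i,\tau_i]$, we get

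$$\sum_i\mathbb E\big[p_{\tau_i}\cdot Y^i_{\tau_i}-p_{t_i}\cdot Y^i_{t_i}\big]+\mathbb E\int_{D'}f\,dA+\mathbb E\int_{(D')^c}\varphi^\epsilon dA\le c'. \tag{11}$$

In particular, $p_{\tau_i}\cdot Y^i_{\tau_i}$ is integrable. Since $Y^i$ is bounded before $\tau_i$, the supremum of $p\cdot Y^i$ over $[t_i,\tau_i]$ is integrable. So Lemma 1 b) applies on that interval. The negative part of the drift is integrable. Localization, with dominated and monotone convergence, now shows that the $i$th summand in (11) equals

$$\mathbb E\int_{(t_i,\tau_i]}\big(1_D\ell\,dA-Y_-^i\cdot dB\big).$$

Consequently

$$\mathbb E\int_{D'}H\,dA+\mathbb E\int_{(D')^c}\varphi^\epsilon dA\le c'+\mathbb E\int(L+2\delta\mathbf 1)\cdot dB.$$

Keep $L$ fixed and enlarge the grid, so that $t_n\ge\rho$, $t_0\to0$ and the mesh tends to zero. Because $G$ has left limits, each point of $D$ eventually belongs to $D'$. Apply Fatou's lemma and then let $\delta\to0$:

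$$\mathbb E\int_DH\,dA+\mathbb E\int_{D^c}\varphi^\epsilon dA\le c'+\mathbb E\int L\cdot dB. \tag{12}$$

Now consider the finite measure $(1_{(0,\rho]}dA+\mathbf 1\cdot dB)\,d\mathbf P$. Predictable step processes with dates in $\mathbb T$ are dense in its $L^1$ space. For $\delta>0$, choose uniformly bounded nonnegative step processes $L^m$ converging almost everywhere for this measure to $\xi1_D+\delta\mathbf 1$. Apply (12) to $L^m$ and $D\cap\{\xi\le L^m\}$. Let $m\to\infty$ and then $\delta\to0$. Since $1_D\,dB=1_Da\,dA$, this proves (10).

**Step 5: attainment.** For $n\ge2$, put

$$h_n=\varphi^\epsilon+(1-1/n)\min\{(h-\varphi^\epsilon)^+,n\}.$$

On $\{h>\varphi^\epsilon\}$, select a predictable $(\xi,u)\in\Gamma$ with $H(\xi,u)-a\cdot\xi>h_n$. Up to a null set, $\{h>\varphi^\epsilon\}$ is an increasing union of sets $D$ allowed in Step 4. Select $\zeta$ and sets $Q$ in the same way on $\{g^\circ>\psi^\epsilon\}$. Monotone convergence in (10), first in the sets and then in $n$, gives

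$$\mathbb E\Big[\int(h\vee\varphi^\epsilon)\,dA+g^\circ\vee\psi^\epsilon\Big]\le c+2\epsilon\pi(\mathbf 1).$$

Thus $p\in\mathcal S$ and $\Phi(p)\le W(x_0)+2\epsilon\pi(\mathbf 1)$. The process $p$ does not depend on $\epsilon$, so a) follows.

**Step 6: proof of b).** Suppose $J(u^*)=W(x_0)<\infty$. Apply (7) to any minimizer $p$ and to the pool whose only member is $(u^*,X^*)$. All four terms on the right vanish. By Lemma 2, this gives (A1)–(A3).

Conversely, assume (A1)–(A3). By Lemma 1, $p\cdot X^*$ has drift $(h-f^*)\,dA$. By (A3) and uniqueness of the drift, $h$ is integrable and

$$\mathbb E[p_T\cdot X_T^*]=\mathbb E[p_0\cdot x_0]+\mathbb E\int(h-f^*)\,dA,$$

where the left side is zero if $T=\infty$. With (A2), this gives $p\in\mathcal S$ and $\Phi(p)=J(u^*)$. Finally, $J(u^*)\le V(x_0)\le W(x_0)\le\Phi(p)$. $\square$

### 1.4 Necessity under Arrow's concavity

For a finite convex combination of points $(x_k,v_k)\in\Gamma_t$, let $\bar x,\bar b,\bar\sigma,\bar\eta,\bar f$ denote the averages of the states, coefficients and rewards.

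**(C)** The function $g$ is concave. For each $(t,\omega)$, each such combination and each $w>0$, there is a finitely supported probability on

$$\{v\in U(t,\bar x):(\sigma,\eta)(\bar x,v)=(\bar\sigma,\bar\eta)\} \tag{13}$$

under which the mean of $(b,f)(\bar x,\cdot)$ is at least $(\bar b-w\mathbf 1,\bar f-w)$. Where $\Delta A_t>0$, this probability can be taken to be a point mass.

Apart from the concavity of $g$, this holds at a given $(t,\omega)$ in each of two cases.

*Mangasarian's case.* The set $\Gamma_t$ is convex in a vector space, $\sigma$ and $\eta$ are affine, and $f$ and the components of $b$ are concave. The averaged control then does the job.

*Arrow's case.* We have $\Delta A_t=0$, and the maximized Hamiltonian

$$\hat H_y(x,s,n)=\sup\{f+y\cdot b:\ v\in U(t,x),\ (\sigma,\eta)(x,v)=(s,n)\}$$

is concave in $(x,s,n)$ for every $y\ge0$, and is nowhere $+\infty$ for some $y'\ge0$.

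To verify the second case, let $\mathcal C$ be the convex hull of the values of $(b,f)$ on (13), minus $\mathbf R_+^{d+1}$. It is nonempty, since $\hat H_0(\bar x,\bar\sigma,\bar\eta)\ge\bar f$. If $(\bar b,\bar f)$ were outside its closure, some $(y,y_0)\ge0$ would separate them strictly. Adding a small multiple of $(y',1)$ and rescaling, we could take $y_0=1$. Then $\hat H_y(\bar x,\bar\sigma,\bar\eta)<\bar f+y\cdot\bar b$, contrary to concavity.

**THEOREM 3.** *In a resource system satisfying (C), $V(x_0)=W(x_0)$ for every strictly positive $x_0$. Hence an admissible pair with finite reward is optimal if and only if it satisfies (A1)–(A3) for a nonnegative supermartingale $p$.*

*Proof.* Take a pool, with average state $\bar X=x_0+\bar G$, where $\bar G=I(\bar\gamma)$. Fix $\epsilon>0$ and put $w=\epsilon(1+A)^{-2}$, so that $\int w\,dA\le\epsilon$.

By Carathéodory's theorem and measurable selection, (C) is realized at $\bar X_-$ by predictable controls $v_0,\dots,v_{d+1}$ with predictable weights $\mu_0,\dots,\mu_{d+1}$. We take $\mu_0=1$ where $\Delta A>0$. Choose predictable sets $D_n\subset(0,\rho_n]$ increasing to a set of full measure, with $\rho_n$ and $A_{\rho_n}$ bounded. We may require that, on $D_n$, the selection is valid and all the rewards and sizes (1) involved are bounded.

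Let $A^c$ be the continuous part of $A$. Define a predictable control by

$$u^m=v_l\quad\text{when}\quad\sum_{i<l}\mu_i\le\operatorname{frac}(mA^c)<\sum_{i\le l}\mu_i.$$

For bounded measurable $\phi$ and measurable $\mu$ with values in $[0,1]$,

$$\int_0^s\phi(y)\big(1_{\{\operatorname{frac}(my)<\mu(y)\}}-\mu(y)\big)dy\to0$$

uniformly for $s$ in compact sets. For finitely valued $\mu$, this is the weak convergence of rapidly oscillating periodic functions to their means. The general case follows by approximating $\mu$ uniformly from above and below. Uniformity in $s$ follows from equicontinuity.

A pathwise time change by $A^c$ therefore shows that

$$R_{n,m}=\sup_t\Big|\int_0^t1_{D_n}\Big((b,f)(\bar X_-,u^m)-\sum_l\mu_l\,(b,f)(\bar X_-,v_l)\Big)dA\Big|$$

tends to zero boundedly as $m\to\infty$. Choose $m=m(n)$ with $\mathbb ER_{n,m}\le1/n$, and put $G^n=I(1_{D_n}\gamma(\bar X_-,u^m))$. The noise coefficients agree with those of $\bar G$ on $D_n$, so

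$$G^n\ge\int1_{D_n}d\bar G-(\epsilon+R_{n,m})\mathbf 1.$$

The integral converges to $\bar G$, uniformly on compacts in probability. Hence

$$\theta_n=\inf\{t:G_t^n\not\ge\bar G_t-2\epsilon\mathbf 1\}$$

satisfies $\mathbf P(\theta_n\le t)\to0$ for every finite $t\le T$.

The process $Y=x_0+2\epsilon\mathbf 1+G^n_{\cdot\wedge\theta_n}$ dominates $\bar X$ before $\theta_n$. Thus $Y_-\ge\bar X_-$ on $(0,\theta_n]$, and $Y\ge0$ by (6). Lemma 3, with $D=D_n\cap(0,\theta_n]$, gives

$$V(x_0+4\epsilon\mathbf 1)\ge\mathbb E\Big[\int_D\bar f\,dA+\int_{D^c}\varphi^\epsilon dA+g(\bar X_T)1_{\theta_n>T}+\psi^\epsilon1_{\theta_n\le T}\Big]-\epsilon-\frac1n.$$

Use the concavity of $g$, and Fatou's lemma along a subsequence. Taking the supremum over pools yields $V(x_0+4\epsilon\mathbf 1)\ge W(x_0)-\epsilon$.

Applied at $x_0-4\epsilon\mathbf 1$, this reads $V(x_0)\ge W(x_0-4\epsilon\mathbf 1)-\epsilon$. The function $W$ is concave, because pools can be merged, and it exceeds $-\infty$ on the open orthant. So $\liminf_{\epsilon\to0}W(x_0-4\epsilon\mathbf 1)\ge W(x_0)$, and $V(x_0)=W(x_0)$. The last assertion follows from Theorem 2 b). $\square$

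## 2 Ramifications

### 2.1 Nearly optimal controls

Assume the hypotheses of Theorem 3, with $V(x_0)<\infty$. A minimizer $p$ of $\Phi$ exists even if there is no optimal control. For every admissible pair, (7) writes the loss $V(x_0)-J(u)$ exactly as a sum of four nonnegative defects in (A1)–(A3). In particular, every $\epsilon$-optimal control satisfies

$$\mathbb E\int\big(h-H(X_-,u)+a\cdot X_-\big)dA\le\epsilon,$$

with an adjoint that depends on neither $u$ nor $\epsilon$.

### 2.2 Transversality with infinite horizon

Under the same hypotheses with $T=\infty$, the condition $p_t\cdot X_t^*\to0$, almost surely and in $L^1$, is necessary for optimality. No condition at infinity is imposed on competing controls. The catching up criteria of [11, Theorem 2], which allow divergent rewards, are not treated here.

### 2.3 Subsistence cannot be replaced by finiteness of the value

Let $d=1$, $T=2$ and $f=0$, and let $A$ consist of unit jumps at times 1 and 2. Set

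$$\Delta X_1=1,\qquad\Delta X_2=v\zeta,\qquad0\le v\le X_{2-},\qquad g(x)=x-\Lambda\big((1-x)^+\big)^2\quad(x\ge0).$$

Here $\zeta$ is uniform on $(-1,2)$, and $\Lambda\ge0$ is independent of $\zeta$ with infinite mean. Both are revealed at time 2. Conditions (R1), (R2) and (C) hold. Admissibility means $v\le x_0$, so $V(x_0)=1+3x_0/2$ is finite for all $x_0>0$.

For $x_0=1$ the optimal control is $v^*=1$. Condition (A2) forces $p_2=1$, so $H=v/2$ at time 2, and (A1) would require $v^*=2$. The same example on the whole real line, with $U=\mathbf R$, shows that smoothness and concavity alone do not give a converse to Theorem 1.

### 2.4 The noise must be held fixed in Arrow's case

Let $Z$ be a Brownian motion, $T<\infty$ and $f=0$. Consider the resource system

$$dX=v\,(\tfrac12dt+dZ),\qquad v\in\{0,1\},\qquad g(x)=-e^{-x}\quad(x\ge0).$$

The fully maximized Hamiltonian is constant in $x$, and hence concave, for every adjoint. Under every admissible control, $e^{-X}$ is a bounded martingale. So every admissible control is optimal.

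Now let one member of an equally weighted pool use $v=0$. Let the other use $v=1$ until its state leaves $(0,2x_0)$, and $v=0$ afterwards. They equalize their stocks at time $T$. Strict concavity of $g$ gives $W(x_0)>V(x_0)$. By Theorem 2, no control satisfies (A1)–(A3) with a nonnegative supermartingale. This is the phenomenon behind Peng's second order adjoint [19].

## 3 An application to portfolio selection with production

Consider $d$ sectors. Sector $i$ can invest in a market with an arbitrary vector semimartingale price process $S_i$. The stocks follow

$$dX_i=\theta_i\cdot dS_i+F_i(t,k,v)\,dt,\qquad0\le k\le X_-,$$

in the sense of (2). The portfolios $\theta_i$ are restricted only by (R1), and $k$ is the input to production. The decision $v$ ranges over any Polish space, for instance a finite menu of techniques and consumption levels. The reward is $\mathbb E[\int f(t,k,v)\,dt+g(X_T)]$. All data may be random, with the measurability of Section 1.1.

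**THEOREM 4.** *Let $x_0$ be strictly positive, and assume the following.*

*i) The function $g$ is concave and nondecreasing on $\mathbf R^d_+$, and $\mathbb Eg^-(\epsilon\mathbf 1)<\infty$ for all $\epsilon>0$.*

*ii) The function $k\mapsto\sup_v\{f+y\cdot F\}$ is concave on $\mathbf R_+^d$ for every $y\ge0$, and finite for some $y\ge0$.*

*iii) For every $\epsilon>0$, some predictable $(k,v)$ has $0\le k\le\epsilon\mathbf 1$, $\int|F|\,dt\le\epsilon$ and $\mathbb E\int f^-dt<\infty$.*

*Then an admissible pair with finite reward is optimal if and only if it satisfies (A1)–(A3) for a nonnegative supermartingale $p$.*

*Proof.* Choose $A$ to dominate $dt$ and the characteristics of the prices. The density $dt/dA$ may be taken to vanish where $A$ jumps. Condition (R2) holds with the control unchanged. Condition (R3) follows from i) and iii), with $\theta=0$. For (C), average $\theta$ and $k$. At jumps of $A$ nothing more is needed. Elsewhere, ii) and the separation argument of Section 1.4 provide the required mixture of decisions $v$. Now apply Theorem 3. $\square$

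For $d=1$ and $F=f=0$, this is the terminal wealth problem of [15]. Even there, the square integrability required in [11] can fail, as a classical example shows.

Let $S$ be a three-dimensional Bessel process, $dS=dt/S+dZ$ with $S_0=1$, and take $g=\log$ and $T<\infty$. Put $X^*=x_0S$ and $p=1/X^*$. Then $B=0$, $H=0$ and $pX^*=1$. So (A1)–(A3) hold, and it is optimal to keep all wealth in the stock.

The adjoint equation of [11], together with finiteness of the maximized Hamiltonian, forces $dp=-(p/S)\,dZ$. With the terminal condition, this gives the same process $p$. It is a strict local martingale, so $\mathbb E\int_0^Tq^2dt=\infty$, and condition (8) of [11] fails.
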